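# The Choice of State and the Order of Convergence of Differential Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** One objective can be written as a discrete-time optimal control problem in many ways, and the iterates of Differential Dynamic Programming (DDP) depend on which state is chosen. We determine how fast this choice can make full-step DDP near a nondegenerate minimizer of a smooth objective, with the controls held fixed. The answer is read off from the Hessians $H_t$ of Bellman's stagewise minimizations. We find the best quadratic error constant within a sharp factor of two, for every horizon, and the best order of convergence exactly. Some state makes DDP end in one iteration if and only if every $H_t$ is constant up to an error cubic in the earlier controls. The states attaining these bounds are constructed from the solution, so the results give the limits of reformulation rather than a new solver.

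## Introduction

We consider the problem

$$\min_{U=(u_1,\dots,u_N)} J(U)=\sum_{t=1}^N g^t(x_t,u_t),\qquad x_{t+1}=f^t(x_t,u_t),\qquad x_1 \text{ fixed}, \tag{$P_0$}$$

with $u_t\in R^m$, and the DDP algorithm of Mayne [9] and Jacobson and Mayne [5], recalled in the Appendix.

Pantoja [11] and Murray and Yakowitz [10] showed that DDP converges quadratically. Liao and Shoemaker [6] argued for the same conclusion by induction on $N$, folding the last stage into the one before it. Later work compares DDP with Newton's method [7] and analyzes its Gauss–Newton and regularized variants [3, 12]. These analyses take $f^t$ and $g^t$ as given.

The state, however, is a modelling decision. Take Rosenbrock's function $(1-u_1)^2+100(u_2-u_1^2)^2$. With $x_2=u_1$, DDP is Newton's method. With $x_2=u_1^2$ and $g^2=100(u_2-x_2)^2$, it ends in one iteration. This report asks: **given $J$, how fast can DDP be made by the choice of state?**

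The form of the answer is visible in the family

$$J=\tfrac12u_1^2+\tfrac12(1+u_1^k)u_2^2, \tag{1}$$

on which Newton's method has order $k+1$ at the origin. For $k=1$, DDP has order exactly two for every state. For $k=2$, the best order is three. For $k\ge3$, some state makes DDP exact in one iteration.

Two earlier works are closest to this question. Manton [8] studies Newton's method under changes of the unknowns. He notes that removing the cubic term gives cubic convergence, and that the Morse lemma always gives one-step convergence. Here the unknowns may not be changed, and obstructions appear. Albersmeyer and Diehl [1] show that adding intermediate variables changes the quadratic constant of the lifted Newton method, which is a different algorithm. We know of no earlier determination of the best constant or order of DDP over all states.

## The Best Constant and the Best Order of the DDP Algorithm

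Both theorems use the following hypotheses.

**Assumptions:**

1) $J$ is smooth ($C^\infty$) near $U^*$, $\nabla J(U^*)=0$, and $\nabla^2J(U^*)$ is positive definite. We normalize $U^*=0$ and $J(0)=0$.

2) A *realization* of $J$ is any problem $(P_0)$ whose objective equals $J$ near $0$ and whose $f^t,g^t$ are smooth near the optimal trajectory. Its state dimension is arbitrary. It may vary with $t$, since unused coordinates can be added.

3) DDP takes full steps. Its successor to the nominal policy $\bar U$ is denoted by $\Phi(\bar U)$.

All statements concern a sufficiently small neighborhood of $0$. A realization has *order at least $p$* if $\Phi(U)=O(|U|^p)$. In the norm $\|U\|^2=U^T\nabla^2J(0)U$, its *quadratic constant* is

$$\kappa=\limsup_{U\to0}\ \|\Phi(U)\|/\|U\|^2 .$$

Write $U_t=(u_1,\dots,u_t)$, with $|U_0|=0$. Starting from $J_N=J$, let $\Pi_t(U_{t-1})$ be the local minimizer of $J_t$ over $u_t$, and let $J_{t-1}(U_{t-1})$ be the minimum value. These functions are smooth by the implicit function theorem. Define

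$$H_t(U_t)=\frac{\partial^2J_t}{\partial u_t^2},\qquad R_t=H_t(0)\succ0,$$

$$\gamma=\max_t\ \max\big\{\,|v^T\,DH_t(0)[U]\,v| \;:\; \|U\|\le1,\ v^TR_tv\le1\big\}.$$

These objects depend on $J$ alone. Lemma 1 below shows that $H_t$ is twice the DDP matrix $C_t$ whenever the nominal controls after time $t$ are optimal.

**Theorem 1:** Under assumptions 1)–3):

i) Every realization has $\kappa\ge\gamma/2$. If $\kappa>0$, the $l$-fold iterate $\Phi^l$ has order exactly $2^l$ for every $l$.

ii) Any realization with $n$ states can be converted into one with $n+m$ states and $\kappa\le\gamma$.

iii) Neither bound can be improved by a factor independent of $N$ and $m$.

**Theorem 2:** Under assumptions 1)–3):

i) Let $p\ge3$ be an integer. Some realization has order at least $p$ if and only if, for every $t$, each nonconstant monomial of degree at most $p-2$ in the Taylor series of $H_t$ has degree at least three in $U_{t-1}$.

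ii) Some realization has $\Phi\equiv0$ if and only if $H_t-R_t=O(|U_{t-1}|^3)$ for every $t$.

iii) If $H_t-R_t=O(|U_{t-1}|^2)$ for every $t$, some realization has $\Phi^N\equiv0$.

The estimates in ii) and iii) are uniform in $u_t$. For $t=1$ they say that $H_1$ is constant.

The realizations built below use the optimal feedback, and those of Theorem 2 have $O((Nm)^3)$ states. The impossibility statements hold for all realizations, including any built with knowledge of the solution.

## Proof of the Bounds on the Constant

Fix a realization, and let $X_t(U_{t-1})$ be its state at time $t$. Put $V_{N+1}=0$ and $W_t=g^t+V_{t+1}\circ f^t$. Let $\pi_t(x)$ and $V_t(x)$ be the local minimizer and minimum of $W_t(x,\cdot)$. Downward induction gives

$$J_t=\sum_{s<t}g^s(X_s,u_s)+W_t(X_t,u_t).$$

Hence $\pi_t$ and $V_t$ are smooth near the optimal state, $\Pi_t=\pi_t\circ X_t$, and $H_t=\partial_u^2W_t(X_t,u_t)$.

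We also use the standard decomposition

$$J=\sum_tG_t\big(U_{t-1},\,u_t-\Pi_t(U_{t-1})\big), \tag{2}$$

where

$$G_t(h,w)=J_t(h,\Pi_t(h)+w)-J_{t-1}(h)=\int_0^1(1-\theta)\,w^TH_t(h,\Pi_t(h)+\theta w)\,w\,d\theta. \tag{3}$$

We write $\varphi\simeq\psi$ when two functions agree through second order at the nominal point. The DDP quantities $q_t,\hat V_t,\mu_t,C_t$ are defined in the Appendix.

**Lemma 1:** The DDP sweep is defined and smooth for $\bar U$ near $0$. At $\bar U=0$, $\mu_t$ is the linearization of $\pi_t$. If $\bar u_s=\Pi_s(\bar U_{s-1})$ for all $s>t$, then $q_t\simeq W_t$, $2C_t=H_t(\bar U_t)$, and

$$J_t\simeq \text{const}+\sum_{s\le t}y_s^TC_sy_s,\qquad y_s=u_s-\mu_s(X_s(U_{s-1})). \tag{4}$$

For $t=N$ this holds at every nominal policy.

**Proof:** Suppose $\hat V_{s+1}\simeq V_{s+1}$. Then $q_s\simeq W_s$, so $2C_s=H_s(\bar U_s)$. Suppose also that $\bar u_s=\pi_s(\bar x_s)$. Implicit differentiation then shows that $\mu_s$ linearizes $\pi_s$ and that $\hat V_s\simeq V_s$.

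At $\bar U=0$ this induction runs through all stages and gives $C_s=R_s/2\succ0$. The sweep is therefore defined and smooth nearby. Under the stated hypothesis it gives $\hat V_{t+1}\simeq V_{t+1}$, and so

$$J_t\simeq\hat V_1(x_1)+\sum_{s\le t}\big(g^s+\hat V_{s+1}\circ f^s-\hat V_s\big)(X_s,u_s).$$

Applying (A.1) to each term gives (4). ∎

Introduce linear coordinates $y=LU$ by $y_t=u_t-D\Pi_t(0)U_{t-1}$. By (2), the norm $\|U\|$ corresponds to the inner product $\langle y,y'\rangle=\sum y_t^TR_ty'_t$. Put

$$H_t'[y]=DH_t(0)[L^{-1}y],\qquad \dot x_t=DX_t(0)[L^{-1}y].$$

The first depends only on $y_1,\dots,y_t$, and the second only on $y_1,\dots,y_{t-1}$. Let $y_{<t}$ retain only the blocks of $y$ before $t$, and let $y_{(t)}$ retain only block $t$.

The next proof reads DDP as a Newton step in closed-loop coordinates, in the spirit of [4, 8].

**Lemma 2:** Let $T$ be the symmetric trilinear form with

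$$T(y,y,y)=-3\sum_t y_t^TR_t\,\pi_t''[\dot x_t,\dot x_t]+\sum_t y_t^T\,H_t'[3y_{<t}+y_{(t)}]\,y_t, \tag{5}$$

where $\pi_t''$ is evaluated at the optimal state. Then

$$\langle L\Phi(\bar U),\cdot\rangle=\tfrac12T(L\bar U,L\bar U,\cdot)+O(|\bar U|^3). \tag{6}$$

**Proof:** Let $Y_{\bar U}$ be the map $U\mapsto(y_1,\dots,y_N)$ in (4). It is a local diffeomorphism depending smoothly on $\bar U$. Moreover $Y_0(0)=0$, $DY_0(0)=L$, and $\Phi(\bar U)=Y_{\bar U}^{-1}(0)$.

Put $F_{\bar U}=J\circ Y_{\bar U}^{-1}$ and $\bar y=Y_{\bar U}(\bar U)=O(|\bar U|)$. Equation (4) gives $\nabla F_{\bar U}(\bar y)=\nabla^2F_{\bar U}(\bar y)\bar y$. Expanding about $\bar y$,

$$\nabla F_{\bar U}(0)=\tfrac12D^3F_0(0)(\bar y,\bar y,\cdot)+O(|\bar U|^3).$$

By the chain rule, the left side is $\big(L^{-T}\nabla^2J(0)+O(|\bar U|)\big)\Phi(\bar U)$. Hence $\Phi(\bar U)=O(|\bar U|^2)$, and

$$\bar y=Y_{\bar U}(\bar U)-Y_{\bar U}(\Phi(\bar U))=L\bar U+O(|\bar U|^2).$$

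This proves (6) with $T=D^3F_0(0)$.

In the coordinates $y=Y_0(U)$, Lemma 1 gives

$$u_t-\Pi_t=y_t-\tfrac12\pi_t''[\dot x_t,\dot x_t]+O(|y|^3).$$

The matrix inside the integral (3) is $R_t+H_t'[y_{<t}+\theta y_{(t)}]+O(|y|^2)$. Substituting both expansions into (2) and collecting cubic terms gives (5). ∎

Banach [2] proved that the norm of a symmetric multilinear form on a real Hilbert space equals the supremum of its absolute value on equal unit arguments. Thus (6) gives

$$2\kappa=\max_{\|y\|=1}|T(y,y,y)|=\max_{\|y\|=\|y'\|=1}|T(y,y,y')|. \tag{7}$$

**Proof of Theorem 1:**

a) *Part i).* Let $v$ lie in block $t$, and let $y$ vanish after block $t$. On vectors vanishing after block $t$, the terms of (5) with index greater than $t$ are zero. Those with smaller index do not involve $y_t$, and the term containing $\pi_t''$ is linear in $y_t$. Only the $H_t'$ term therefore survives two differentiations along $v$. Its part cubic in $y_t$ comes from the symmetric form $\partial_{u_t}^3J_t(0)$, so

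$$T(v,v,y)=v^TH_t'[y]v.$$

By (7), $2\kappa\ge\gamma$.

Now let $\kappa>0$, and let $e$ maximize $T(e,e,e)$ on the unit sphere. Then $T(e,e,\cdot)=2\kappa\langle e,\cdot\rangle$. Repeated use of (6) gives

$$L\Phi^l(\theta L^{-1}e)=\kappa^{2^l-1}\theta^{2^l}\big(e+O(\theta)\big).$$

Since also $\Phi^l(U)=O(|U|^{2^l})$, the order is exactly $2^l$.

b) *Part ii).* Append a state $z\in R^m$ with $z_1=\pi_1(x_1)$. Put $\tilde u=u-z+\pi_t(x)$ and define

$$\tilde g^t(x,z,u)=g^t(x,\tilde u),\qquad \tilde f^t(x,z,u)=\big(f^t(x,\tilde u),\ \pi_{t+1}(f^t(x,\tilde u))\big).$$

Along every trajectory $\tilde u=u$, so this realizes $J$. Its Bellman function is $W_t(x,\tilde u)$, and its optimal feedback is the linear map $u=z$. The first sum in (5) therefore vanishes.

Let $\|y\|=1$, $d_t=y_t^TR_ty_t$ and $s_t=d_1+\dots+d_t$. The triangle inequality for the integral of the plane vector $(\sqrt s,\sqrt{\theta d})$ gives

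$$3\int_0^1\sqrt{s+\theta d}\,d\theta\ge\sqrt{9s+4d}.$$

Hence

$$|T(y,y,y)|\le\gamma\sum_td_t\sqrt{9s_{t-1}+d_t}\le3\gamma\int_0^1\sqrt s\,ds=2\gamma,$$

and $\kappa\le\gamma$.

c) *Part iii).* For $N=1$, (5) and (7) give $\kappa=\gamma/2$.

For the other bound take $N\ge2$ and $m=2^{N-1}$. For each $t$, assign distinct coordinate vectors $e_\sigma\in R^m$ to the sign strings $\sigma\in\{\pm1\}^{t-1}$. A string $(\sigma_1,\sigma_2,\dots)$ determines the controls

$$u_s=N^{-1/2}\sigma_s\,e_{(\sigma_1,\dots,\sigma_{s-1})}. \tag{8}$$

For $\sigma$ of length $t-1\ge1$, let $n_\sigma$ be the unit vector along the history $U_{t-1}$ that it determines. Set

$$J=\tfrac12|U|^2+\tfrac12\sum_{t=2}^N\ \sum_{\sigma\in\{\pm1\}^{t-1}}(n_\sigma\cdot U_{t-1})(e_\sigma\cdot u_t)^2.$$

Then $\Pi_t=0$, $L=I$ and $H_t=I+\sum_\sigma(n_\sigma\cdot U_{t-1})e_\sigma e_\sigma^T$. Thus $\gamma=1$.

Take any realization, and average (5) over the $2^N$ unit vectors (8). The $t$th term of the first sum is odd in $\sigma_t$, so it averages to zero. The second sum always equals $3N^{-3/2}\sum_t\sqrt{t-1}$. Every realization therefore has

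$$\kappa\ge\tfrac32N^{-3/2}\sum_{t=1}^N\sqrt{t-1},$$

and the right side tends to $1$ as $N\to\infty$. ∎

## Proof of the Conditions for Higher Order

Both directions use one elementary computation. Suppose that, at $(\bar h,\bar u)$,

$$\varphi(h,u)\simeq\ell(h)+\tfrac12(u-\nu(h))^TH(u-\nu(h)) \tag{9}$$

with $H$ a constant symmetric matrix. Put $r=\bar u-\nu(\bar h)$ and $K=D\nu(\bar h)$. Let $\Gamma_i$ be the Hessian at $\bar h$ of the $i$th component of $H\nu$. Then, at the nominal point,

$$\begin{gathered}\varphi_u=Hr,\qquad\varphi_{uu}=H,\qquad\varphi_{uh}=-HK,\\ \varphi_h=\nabla\ell-K^THr,\qquad \varphi_{hh}=\nabla^2\ell+K^THK-\sum_ir_i\Gamma_i.\end{gathered} \tag{10}$$

**Proof of Theorem 2, necessity in i) and ii):** Suppose a realization has order at least $p\ge3$. The argument also covers $\Phi\equiv0$ if every error term involving $p$ is read as identically zero.

Fix $t$. Consider the nominal policies whose controls after time $t$ are optimal. They are parametrized smoothly by $\bar\zeta=(\bar h,\bar u)=(\bar U_{t-1},\bar u_t)$, and $|\bar U|=O(|\bar\zeta|)$. By Lemma 1, (9) holds with

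$$\varphi=J_t,\qquad \nu=\mu_t\circ X_t,\qquad \ell=\text{const}+\sum_{s<t}y_s^TC_sy_s.$$

Every $y_s$ vanishes at the successor. So its components $(h^+,u^+)$ satisfy $\nabla\ell(h^+)=0$ and $u^+=\nu(h^+)$. As these components are $O(|\bar\zeta|^p)$,

$$\nabla\ell(0)=O(|\bar\zeta|^p),\qquad\nu(0)=O(|\bar\zeta|^p). \tag{11}$$

Let $\omega=2J_t-\zeta\cdot\nabla J_t$, so that $\nabla\omega=\nabla J_t-\nabla^2J_t\,\zeta$. At $\bar\zeta$, (10) gives

$$\omega_u=-H\big(\nu(\bar h)-K\bar h\big),\qquad \omega_h=\nabla\ell(\bar h)-\nabla^2\ell(\bar h)\bar h-K^T\omega_u+\sum_ir_i\Gamma_i\bar h.$$

Expand $\nu(0)$ and $\nabla\ell(0)$ about $\bar h$, use (11), and drop the bars. We obtain

$$\omega_{u_i}=\tfrac12h^T\Gamma_ih+O(|h|^3)+O(|\zeta|^p), \tag{12}$$

$$\omega_h=\sum_ir_i\Gamma_ih+O(|h|^2)+O(|\zeta|^p). \tag{13}$$

Here $r$, $\Gamma_i$ and each separate error term are smooth functions of $\zeta$. We may therefore compare Taylor coefficients in $h$.

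Put $\omega_j(u)=\partial_h^j\omega(0,u)$, and let $E=u\cdot\partial_u$. Setting $h=0$ in (12) and (13) gives

$$\partial_u\omega_0=O(|u|^p),\qquad \omega_1=O(|u|^p).$$

At $h=0$ we also have $r=u+O(|u|^p)$, by (11). Differentiating (12) twice and (13) once in $h$ gives

$$\partial_{u_i}\omega_2=\Gamma_i(0,u)+O(|u|^{p-2}),\qquad \omega_2=\sum_iu_i\Gamma_i(0,u)+O(|u|^{p-1}).$$

The realization enters the leading terms only through the $\Gamma_i$. Eliminating them leaves

$$(E-1)\omega_2=O(|u|^{p-1}).$$

Now put $\eta_j(u)=\partial_h^jH_t(0,u)$. We have $\omega_j=(2-j-E)\partial_h^jJ_t(0,u)$ and $\partial_u^2E=(E+2)\partial_u^2$. Thus $\partial_u^2\omega_j=-(E+j)\eta_j$, and the three estimates become

$$E\eta_0=O(|u|^{p-1}),\quad(E+1)\eta_1=O(|u|^{p-2}),\quad(E+1)(E+2)\eta_2=O(|u|^{p-3}).$$

For smooth $\psi$ and $c>0$, the equation $(E+c)\psi=\chi$ implies $\psi(u)=\int_0^1\theta^{c-1}\chi(\theta u)\,d\theta$. For $c=0$ the same integral gives $\psi(u)-\psi(0)$. Consequently

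$$\eta_0-R_t=O(|u|^{p-1}),\qquad\eta_1=O(|u|^{p-2}),\qquad\eta_2=O(|u|^{p-3}).$$

Every nonconstant monomial of $H_t$ with degree at most two in $h$ therefore has total degree at least $p-1$. This is the condition in i). If $\Phi\equiv0$, the three functions vanish identically, which is the condition in ii). For $t=1$ there is no variable $h$, and only the estimate for $\eta_0$ is needed. ∎

For sufficiency we use the device of Liao and Shoemaker [6] and fold the last stage into the preceding one. We will design the last stage so that the cost it passes back leaves the earlier updates unchanged. The next lemma identifies such costs.

Say that a realization *stores the history* if $U_{t-1}$ is part of $x_t$ for every $t$. For such a realization, let $\Phi(U;b,\Sigma)$ be the DDP map after $b\cdot U+\frac12U^T\Sigma U$ is added to the last stage cost. Here $b$ is a small vector and $\Sigma$ is a small symmetric matrix.

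**Lemma 3:** We have

$$\Phi(U;b,\Sigma)=\Phi(U)+O(|b|+|\Sigma||U|^2). \tag{14}$$

There is also a smooth family $\tau(U,\Sigma)$ of vector-valued symmetric bilinear maps such that $\tau(U,0)=0$ and

$$\Phi\big(U;\ \tau(U,\Sigma)[U,U],\ \Sigma\big)=\Phi(U). \tag{15}$$

**Proof:** The map $\Psi(U,b,\Sigma)=\Phi(U;b,\Sigma)-\Phi(U)$ is smooth, and $\Psi(U,0,0)=0$. For $b=0$ the minimizer remains $0$. Lemma 2 therefore gives $\Psi(0,0,\Sigma)=0$ and $\partial_U\Psi(0,0,\Sigma)=0$. This proves (14).

Let $U^\circ(b)$ be the local minimizer of $J+b\cdot U$. It is a fixed point of $\Phi(\cdot\,;b,0)$. Differentiating this identity and using $D\Phi(0)=0$ gives

$$\partial_b\Psi(0,0,0)=DU^\circ(0)=-\nabla^2J(0)^{-1}.$$

So $\Psi=0$ has a unique smooth local solution $b(U,\Sigma)$. Uniqueness gives $b(U,0)=b(0,\Sigma)=0$, and implicit differentiation gives $\partial_Ub(0,\Sigma)=0$. Take $\tau=\int_0^1(1-\theta)\,\partial_U^2b(\theta U,\Sigma)\,d\theta$. ∎

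**Lemma 4:** Let $N\ge2$ and $h=U_{N-1}$. Suppose $H_N-R_N=O(|h|^k)$ with $k=2$ or $k=3$. Let a history-storing realization of $J_{N-1}$ have DDP map $\Phi'$. Then it extends to a history-storing realization of $J$ in which the successor $(h^+,u^+)$ of $(\bar h,\bar u)$ satisfies:

i) $h^+=\Phi'(\bar h)$;

ii) $u^+=0$ if $\bar h=0$;

iii) when $k=3$, $u^+=0$ if $h^+=0$.

**Proof:** Write $G=G_N$. By (3), $G$ and $G_w$ vanish at $w=0$, and $G=\frac12w^TR_Nw+O(|h|^k)$. Define the following functions of $(h,w)$:

$$r=G_{ww}^{-1}G_w,\qquad\delta=G_h-G_{hw}r,\qquad\Lambda=G_{hh}-G_{hw}G_{ww}^{-1}G_{wh}.$$

Both $\delta$ and $\Lambda$ vanish at $w=0$.

*Step 1: the Hessian to be passed back.* At $h=0$ we have $G_h=0$ and $G_{hw}=0$. Hence $\delta(0,w)=0$, and

$$\Sigma_0(w)=\partial_h\delta(0,w)=\Big(G_{hh}-\sum_ir_iG_{hhw_i}\Big)(0,w)$$

is symmetric. It vanishes at $w=0$, and vanishes identically if $k=3$. Taylor's formula gives

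$$\delta=\Sigma_0(w)h+a(h,w)[h,h],$$

where $a=(a_{ijl})$ is smooth, symmetric in $j,l$, and zero at $w=0$.

For any tensor $a$ with this symmetry, the classical Christoffel combination

$$S(a,h)_{ij}=\sum_l(a_{ijl}+a_{jil}-a_{lij})h_l$$

is a symmetric matrix with $S(a,h)h=a[h,h]$. Take $\tau$ from Lemma 3 for the given realization of $J_{N-1}$, and consider

$$\Sigma=\Sigma_0(w)+S\big(a(h,w)-\tau(h,\Sigma),\,h\big).$$

The right side has zero derivative in $\Sigma$ at $h=0$. So there is a unique smooth local solution $\Sigma(h,w)$. It satisfies $\Sigma(h,0)=0$, $\Sigma(0,w)=\Sigma_0(w)$, and

$$\delta=\Sigma h+\tau(h,\Sigma)[h,h]. \tag{16}$$

*Step 2: the last stage.* We solve

$$(r\cdot\partial_w)\,\Theta=\Lambda-\Sigma \tag{17}$$

for a symmetric matrix $\Theta(h,w)$. Use the local coordinates $(h,\lambda)$ with $\lambda=G_w$. In them $r\cdot\partial_w=\lambda\cdot\partial_\lambda$, and the right side of (17) vanishes at $\lambda=0$. Hence

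$$\Theta(h,\lambda)=\int_0^1(\Lambda-\Sigma)(h,\theta\lambda)\,\frac{d\theta}{\theta}$$

is a smooth solution.

Put $\Omega=2G-h\cdot G_h-w\cdot G_w$, which is $O(|h|^k)$. If $k=3$, then $\Lambda$ and $\Sigma$ vanish at $h=0$, and so does $\Theta$. In that case choose a smooth symmetric tensor $c_3(h,w)$ with

$$\Omega+\tfrac12\Theta[h,h]=c_3[h,h,h]. \tag{18}$$

If $k=2$, take $c_3=0$. In both cases put $c_2=\frac12\Theta-3c_3[h,\cdot,\cdot]$.

Let the last state be $(h,z,\xi_2,\xi_3)$. The transition $f^{N-1}$ reads $h$ from the stored history and $u_{N-1}$, and returns

$$X_N(h)=\big(h,\ \Pi_N(h),\ h^{\otimes2},\ h^{\otimes3}\big).$$

With $w=u-z$, and with a dot denoting full contraction, define

$$g^N=G(h,w)+\sum_{j=2,3}c_j(h,w)\cdot(\xi_j-h^{\otimes j}). \tag{19}$$

On trajectories $g^N=J-J_{N-1}$, so we have a realization of $J$.

*Step 3: the sweep at the last stage.* Fix the nominal point $(\bar h,\bar w)$, and evaluate all coefficients there. Put $H=G_{ww}$ and

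$$\ell(h)=\hat V_N(X_N(h)),\qquad\nu(h)=\mu_N(X_N(h))-\Pi_N(h).$$

Let $\rho_j(h)$ be $h^{\otimes j}$ minus its linearization at $\bar h$. The derivative $\partial_uq_N$ is the linearization of $\partial_ug^N$. Evaluating it at the state $X_N(h)$ gives

$$H(w-\nu(h))=G_w+H(w-\bar w)+G_{wh}(h-\bar h)+\sum_{j=2,3}\partial_wc_j\cdot\rho_j(h). \tag{20}$$

We have $\rho_2(0)=\bar h^{\otimes2}$ and $\rho_3(0)=2\bar h^{\otimes3}$. Setting $h=w=0$ in (20) therefore gives

$$-H\nu(0)=\partial_w\big(\Omega+\tfrac12\Theta[h,h]-c_3[h,h,h]\big)(\bar h,\bar w). \tag{21}$$

This is zero if $\bar h=0$. By (18), it is always zero if $k=3$.

By (A.1), relation (9) holds for $\varphi=G$, with $w$ in place of $u$. Differentiating (20) twice in $h$ gives

$$\Gamma_i=-\partial_{w_i}\big(2c_2+6c_3[\bar h,\cdot,\cdot]\big)=-\partial_{w_i}\Theta.$$

Equations (10) and (17) now yield

$$\nabla\ell(\bar h)=\delta,\qquad\nabla^2\ell(\bar h)=\Lambda-(r\cdot\partial_w)\Theta=\Sigma.$$

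*Step 4: the earlier stages.* By (16),

$$\ell(h)\simeq\text{const}+b\cdot h+\tfrac12h^T\Sigma h,\qquad b=\tau(\bar h,\Sigma)[\bar h,\bar h].$$

Since $\hat V_N\circ f^{N-1}=\ell$, the remaining sweep is exactly the one defining $\Phi'(\bar h;b,\Sigma)$. By (15), $h^+=\Phi'(\bar h)$. If $h^+=0$, as happens when $\bar h=0$, then $u^+=\nu(0)$. Statements ii) and iii) follow from (21). ∎

**Proof of Theorem 2, sufficiency:** We prove ii) and iii) by induction on $N$, with history-storing realizations, and then deduce i).

a) For $N=1$, either hypothesis says that $J$ is quadratic. DDP is Newton's method, so $\Phi\equiv0$.

b) Assume both statements for $N-1$ stages. The function $J_{N-1}$ has the same $H_t$ as $J$ for $t<N$. Take the realization supplied by the induction hypothesis, and extend it by Lemma 4.

In case ii), $\Phi'\equiv0$. Lemma 4 with $k=3$ gives $\Phi\equiv0$.

In case iii), the first $N-1$ controls evolve by $\Phi'$, so they vanish after $N-1$ iterations. By Lemma 4 ii), one more iteration makes the last control vanish as well.

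c) Assume the condition in i). In (3), replace $H_t$ by its Taylor polynomial of degree $p-2$, and call the result $G_t^0$. Then $G_t^0=\frac12w^TR_tw+O(|h|^3)$. Define $J^0$ by (2), using $G_t^0$ and the same $\Pi_t$.

The stagewise minimizers of $J^0$ are the $\Pi_t$, and its stagewise Hessians are $\partial_w^2G^0_t$. Thus $J^0$ satisfies the condition in ii). Also $J-J^0=O(|U|^{p+1})$.

Take a history-storing realization of $J^0$ with zero DDP map, and add $J-J^0$ to its last cost. At $\bar U$, the added term agrees through second order with a function $\text{const}+b\cdot U+\frac12U^T\Sigma U$ in which $b=O(|\bar U|^p)$ and $\Sigma=O(|\bar U|^{p-1})$. By (14), the successor is $O(|\bar U|^p)$. ∎

## Consequences and Examples

When each Bellman minimization is quadratic in the current control, only three behaviors occur.

**Corollary 1:** Assume 1)–3), and suppose no $H_t$ depends on $u_t$. Let $k$ be the least order of vanishing at $0$ among the functions $H_t-R_t$.

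- If $k=1$, every realization has order exactly two, and no iterate $\Phi^l$ vanishes identically.
- If $k=2$, the best order is three, and some realization ends within $N$ iterations.
- If $3\le k\le\infty$, some realization ends in one iteration.

**Proof:** If $k=1$, then $\gamma>0$ and Theorem 1 i) applies. The other cases follow from Theorem 2. ∎

This proves the claims made about (1). For $k=3$ the construction is explicit. Take $g^1=\frac12u_1^2$ and $x_2=(\xi_1,\xi_2,\xi_3)=(u_1,u_1^2,u_1^3)$. With $s=(1-\xi_1^3)/(1+\xi_1^3)$, take

$$g^2=\tfrac12u_2^2\Big[1+\xi_1^3+\big(9-\tfrac92s\big)\xi_1(\xi_2-\xi_1^2)+\big(\tfrac94s-3\big)(\xi_3-\xi_1^3)\Big].$$

The sweep gives $\alpha_2=-\bar u_2$, $\beta_2\bar x_2=0$, $2C_1=1-\frac32\bar u_1\bar u_2^2$ and $D_1=2C_1\bar u_1$. The successor is $(0,0)$.

A redundant state is necessary here. Suppose a realization has order at least $p$ and $DX_t(0)$ is onto. Then every small $\zeta=(x-X_t(0),u)$ is reached by a nominal policy of size $O(|\zeta|)$ whose later controls are optimal. For that policy $q_t\simeq W_t$, and $\partial_uq_t$ vanishes at the successor. Hence

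$$(1-\zeta\cdot\partial_\zeta)\,\partial_uW_t=O(|\zeta|^p).$$

So $\partial_uW_t$ is linear up to $O(|\zeta|^p)$, and $H_t-R_t=O(|U_t|^{p-1})$. For (1) this forces $p\le k+1$, which is Newton's order.

For finely discretized control-affine problems, the part of the quadratic error that no state can remove is small.

**Corollary 2:** Assume 1)–3), with

$$f^t=x+\Delta\big(a(x)+B(x)u\big),\qquad g^t=\Delta\big(l_t(x)+e_t(x)\cdot u+\tfrac12|u|^2\big).$$

Suppose $M$ bounds the norms of $B$, $DB$, $D^2V_t$ and $D^3V_t$ at the optimal states. Suppose also that $R_t\succeq(\Delta/M)I$ and $|DX_t(0)[U]|\le M\|U\|$ for all $t$. Then some realization with $n+m$ states has $\kappa\le3M^5\Delta$.

**Proof:** Here $H_t=\Delta I+\Delta^2B(X_t)^T\nabla^2V_{t+1}(X_{t+1})B(X_t)$. Hence $|DH_t(0)[U]|\le3M^4\Delta^2\|U\|$, and $\gamma\le3M^5\Delta$. Apply Theorem 1 ii). ∎

The original state need not have a small constant. Take $x_1=0$, $f^t=x+\Delta u$, $g^t=\frac\Delta2(u-x^2)^2$ and $N\Delta=1$. Substituting $y=(1,\dots,1)$ in (5) gives $\kappa\ge1-O(\Delta)$. Yet every $H_t$ is constant, so another state gives convergence in one iteration.

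We have not determined the smallest state dimension in Theorem 2. Outside the class of Corollary 1, we also have no necessary and sufficient condition for termination in several iterations.

## Appendix: The Full-Step DDP Algorithm

This is the algorithm in the Appendix of [6], with $\varepsilon=1$, written in terms of quadratic polynomials.

**Step 1:** Compute the trajectory $\bar x_t$ of the nominal policy $\bar U$, and set $\hat V_{N+1}=0$.

**Step 2:** For $t=N,\dots,1$, let $q_t$ be the second-order Taylor polynomial of $g^t+\hat V_{t+1}\circ f^t$ at $(\bar x_t,\bar u_t)$. Complete the square:

$$q_t(x,u)=\hat V_t(x)+(u-\mu_t(x))^TC_t(u-\mu_t(x)),\qquad\mu_t(x)=\bar u_t+\alpha_t+\beta_t(x-\bar x_t). \tag{A.1}$$

Thus $\alpha_t=-\frac12C_t^{-1}D_t$, where $D_t=\partial_uq_t(\bar x_t,\bar u_t)$. In the notation of [6], $\hat V_t$ has gradient $Q_t$ and Hessian $2P_t$ at $\bar x_t$.

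**Step 3:** For $t=1,\dots,N$, set $u_t=\mu_t(x_t)$ and, if $t<N$, $x_{t+1}=f^t(x_t,u_t)$. The resulting policy is $\Phi(\bar U)$.

## References

[1] J. Albersmeyer and M. Diehl, "The lifted Newton method and its application in optimization," *SIAM J. Optim.*, Vol. 20, pp. 1655–1684, 2010.

[2] S. Banach, "Über homogene Polynome in $(L^2)$," *Studia Math.*, Vol. 7, pp. 36–44, 1938.

[3] K. Baumgärtner, F. Messerer and M. Diehl, "Local convergence behaviour of generalized Gauss-Newton multiple shooting, single shooting and differential dynamic programming," arXiv:2301.04047, 2023.

[4] J. Hauser, "A projection operator approach to the optimization of trajectory functionals," *Proc. 15th IFAC World Congress*, 2002.

[5] D. Jacobson and D. Mayne, *Differential Dynamic Programming*, Elsevier, New York, 1970.

[6] L.-Z. Liao and C. A. Shoemaker, "The proof of quadratic convergence of differential dynamic programming," Technical Report 917, School of Operations Research and Industrial Engineering, Cornell University, 1990.

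[7] L.-Z. Liao and C. A. Shoemaker, "Advantages of differential dynamic programming over Newton's method for discrete-time optimal control problems," Technical Report 92-097, Cornell Theory Center, 1992.

[8] J. H. Manton, "A framework for generalising the Newton method and other iterative methods from Euclidean space to manifolds," *Numer. Math.*, Vol. 129, pp. 91–125, 2015.

[9] D. Mayne, "A second-order gradient method for determining optimal trajectories of non-linear discrete-time systems," *Int. J. Control*, Vol. 3, pp. 85–95, 1966.

[10] D. M. Murray and S. Yakowitz, "Differential dynamic programming and Newton's method for discrete optimal control problems," *J. Optim. Theory Appl.*, Vol. 43, pp. 395–414, 1984.

[11] J. F. A. De O. Pantoja, "Algorithm for constrained optimization problems," Ph.D. Thesis, Imperial College, University of London, 1983.

[12] V. Roulet, S. Srinivasa, M. Fazel and Z. Harchaoui, "On global and local convergence of iterative linear quadratic optimization algorithms for discrete time nonlinear control," arXiv:2204.02322, 2022.
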